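\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent\textbf{Proof.}\ }{\hfill\rule{6pt}{6pt}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Qb}{\bar Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}

\title{Cooperative oligopoly games with concave demand:\\ the limits of the probabilistic approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study a symmetric Cournot market with constant marginal cost in which a deviating coalition regards all partitions of the other firms as equally likely. For linear demand, Lekeas and Stamatopoulos found that the core is empty with 3 to 10 firms and non-empty from 11 firms on. We prove that the first statement holds for every differentiable concave demand. The second can give way to any pattern: there is a number $n_0$ such that, for every set $A$ of integers, some concave demand has a non-empty core with $n\ge n_0$ firms exactly when $n\in A$. This demand can be taken arbitrarily close to the linear one, at the cost of a larger $n_0$. It is vertical at the competitive output, which is unavoidable if the core is to be empty infinitely often.
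\end{abstract}

\noindent\hspace{0.83cm}{\small\emph{Keywords}: Cournot market; core; probabilistic beliefs; concave demand; Bell numbers}

\section{Introduction}

A cartel of all the firms in an industry can last only if its profit can be divided so that no group of firms prefers to leave. The divisions with this property form the core. What a group earns after leaving depends on how many rivals it then faces. So the existence of a core allocation depends on what the group expects the remaining firms to do, as well as on demand and on the size of the industry.

The classical expectations are deterministic. In the $\alpha$ and $\beta$ cores of Aumann (1959) the outsiders try to hurt the deviators, and Zhao (1999) gives existence results for oligopolies. In the $\gamma$ core of Chander and Tulkens (1997) the outsiders split into singletons; see Rajan (1989) and Chander (2010) for Cournot markets.

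Lekeas and Stamatopoulos (2011) proposed that a boundedly rational coalition gives the same probability to every partition of the outsiders. With linear demand and $n$ identical firms they found a threshold: the core is empty for $3\le n\le10$ and non-empty for $n\ge11$. In Lekeas and Stamatopoulos (2014) the partitions receive logit weights, and thresholds are reported for several demand functions of the form $Q=1-P^b$. Both papers proceed by induction on $n$. The second (Section 3.2) argues that the inductive step does not depend on demand, so that one market size with a non-empty core settles all larger sizes. Stamatopoulos (2018) and Lekeas and Stamatopoulos (2026) treat more general games by placing conditions on the beliefs.

Here we keep the uniform beliefs and the identical constant marginal costs, and we ask how much of the threshold survives when demand is only assumed to be differentiable and concave. Our first result is a lower bound. For every such demand the core is empty for $3\le n\le 10$ (Proposition 1). Hence the number 11 cannot be improved within this class.

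Our main result shows that for large markets there need be no threshold at all (Proposition 2). For every $\varepsilon>0$ there is an $n_0$ with the following property. Given any set $A$ of integers, the linear demand can be modified at prices below marginal cost plus $\varepsilon$, keeping it smooth and concave at prices above cost, so that for $n\ge n_0$ the core is non-empty if and only if $n\in A$. Thus in one fixed market a large cartel is stable exactly when the number of firms is even, and in another exactly when it is prime. In these examples a single firm gains or loses at least a fraction $n^{-\omega}$ of its equal share by leaving, where $\omega>2$ can be fixed arbitrarily close to 2. No concave demand can make the core alternate at large $n$ with margins of order $n^{-\omega}$, $\omega<2$ (Proposition 3).

It follows that the inductive step does depend on demand. The argument in the two papers compares a coalition of $s$ firms out of $n+1$ with a coalition of $s-1$ firms out of $n$, and this leaves out $s=1$. We show that the step also fails under logit beliefs (Corollary 1). Our examples do not contradict the conclusions stated there for linear demand. That the stability of a Cournot cartel need not be monotone in $n$ was observed by Ray and Vohra (1997) for a different, farsighted, solution concept. We know of no earlier result in which the pattern can be prescribed.

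Section 2 describes the game, Section 3 contains the results, and Section 4 concludes.

\section{Model}

There are $n$ firms, each with constant marginal cost $c\ge0$. The inverse demand is $P(Q)$, and $p(Q)=P(Q)-c$ is the profit per unit. We say that demand is \emph{concave} if there is a competitive output $\Qb>0$ such that $p$ is continuous and concave on $[0,\Qb]$, continuously differentiable with $p'<0$ on $[0,\Qb)$, zero at $\Qb$, and non-positive beyond $\Qb$. The linear demand $P=\max\{a-Q,0\}$ with $a>c$ is an example. On $[0,\Qb)$ put
\[
b(Q)=-p'(Q),\qquad x(Q)=p(Q)/b(Q).
\]
The grand coalition earns the monopoly profit $M=\max_Q Qp(Q)$.

A coalition $S$ of $s<n$ firms faces $m=n-s$ outsiders. It believes that they form $J$ coalitions, where
\[
\Pr(J=j)=f_m(j)=\frac{1}{B_m}{m\brace j},\qquad j=1,\dots,m.
\]
Here ${m\brace j}$ is a Stirling number of the second kind and $B_m$ is a Bell number. We write $\E_m$, or simply $\E$, for the expectation. As in Lekeas and Stamatopoulos (2011), $S$ chooses one quantity $q$ to maximize its expected profit, and within each partition every outside coalition plays a best reply. We consider pure equilibria in which total output is below $\Qb$ in every partition.\footnote{This is automatic if $p<0$ beyond $\Qb$. Otherwise it excludes the degenerate equilibria in which the market is flooded at zero profit.}

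In such an equilibrium every coalition produces a positive amount. By its first-order condition, each of $j$ outside coalitions produces $x(Q_j)$, where the total output $Q_j$ solves
\begin{equation}\label{out}
Q_j-j\,x(Q_j)=q .
\end{equation}
The function $Q-jx(Q)$ is continuous and strictly increasing, is negative at $0$, and tends to $\Qb$ at $\Qb$. So for all $j\ge1$ and $q\in[0,\Qb)$ there is a unique solution $Q_j(q)$, which is continuous in $q$ and increasing in $q$ and $j$. Let $p_j,b_j,x_j$ be the values of $p,b,x$ at $Q_j(q)$, and let
\[
\alpha_m(q)=\E_m[p_J],\qquad \beta_m(q)=\E_m[b_J].
\]
The first-order condition of $S$ is
\begin{equation}\label{foc}
\alpha_m(q)=q\,\beta_m(q).
\end{equation}
Lemma \ref{eq} below shows that (\ref{foc}) has exactly one solution $q_m^*$ and that it gives an equilibrium. The worth of $S$ is therefore
\[
v(S)=w_m=q_m^*\,\alpha_m(q_m^*)=(q_m^*)^2\beta_m(q_m^*)=\frac{\alpha_m(q_m^*)^2}{\beta_m(q_m^*)} .
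\]

The core is convex and symmetric, so it is non-empty if and only if it contains the equal split. This means that $w_{n-s}\le sM/n$ for $1\le s<n$. We call
\[
\delta_n=\frac{n\,w_{n-1}}{M}-1
\]
the \emph{margin} at $n$. It is the relative gain of a single firm that rejects the equal split. If $\delta_n>0$, the core is empty.

\section{Properties of the game}

For positive weights $g(j)$, let $\E^g$ be the expectation under probabilities proportional to $f_m(j)g(j)$. Chebyshev's inequality for monotone sequences gives
\begin{equation}\label{tilt}
\E^{g}\phi(J)\ge\E^{\tilde g}\phi(J)\quad\text{whenever $g/\tilde g$ and $\phi$ are non-decreasing.}
\end{equation}
In this notation (\ref{foc}) reads $q=\E^b[x_J]$. The first two lemmas hold for every concave demand.

\begin{lemma}\label{mono}
(i) For fixed $q$, the sequences $b_j$ and $jx_j$ are non-decreasing, and the sequences $p_j$, $b_j/j$ and $(j+1)x_j$ are non-increasing.

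\noindent(ii) The numbers $\theta_j=\log(b_{j+1}/b_j)$ lie in $[0,1/j]$, and
\[
(j+2)p_{j+1}\ge(j+1)p_j\,e^{j\theta_j/(j+1)} .
\]
(iii) If $\Qb=1$, then $Q_j(q)\ge Q_1(0)\ge1/2$, and $\log p_j$ and $\log b_j$ are Lipschitz functions of $q\in[0,1/4]$ with constant $8$.
\end{lemma}

\begin{proof}
(i) Since $Q_j$ increases with $j$, the claims on $b_j$, $p_j$ and $jx_j=Q_j-q$ are immediate, and $b_j/j=p_j/(jx_j)$. For $Q<Q'$, concavity gives
\begin{equation}\label{xdec}
x(Q')\le p(Q')/b(Q)\le x(Q)-(Q'-Q).
\end{equation}
Hence $Q_j+x_j=q+(j+1)x_j$ is non-increasing.

(ii) The bounds on $\theta_j$ follow from (i). The tangent at $Q_{j+1}$ gives
\[
p_j\le p_{j+1}+b_{j+1}\big((j+1)x_{j+1}-jx_j\big)=(j+2)p_{j+1}-jp_je^{\theta_j}.
\]
By the inequality of arithmetic and geometric means, $1+je^{\theta_j}\ge(j+1)e^{j\theta_j/(j+1)}$.

(iii) The monopoly output $Q=Q_1(0)$ satisfies $2Q=Q+x(Q)\ge1$ by (\ref{xdec}). Let $q<q'\le1/4$ and $\Delta=Q_j(q')-Q_j(q)$. By (\ref{out}) and (\ref{xdec}), $0\le\Delta\le(q'-q)/(j+1)$. Since $jx_j(q')\ge1/4$, the tangent at $Q_j(q')$ gives
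\[
1\le\frac{p_j(q)}{p_j(q')}\le1+\frac{\Delta}{x_j(q')}\le1+4(q'-q).
\]
Finally $b_j=jp_j/(Q_j-q)$, and the denominator is at least $1/4$ and is Lipschitz with constant 1.
\end{proof}

\begin{lemma}\label{eq}
Equation (\ref{foc}) has a unique solution $q_m^*$. It gives an equilibrium, and $w_m\le M/2$. Moreover, if $q\in(0,\Qb)$ and $\rho=\alpha_m(q)/(q\beta_m(q))$, then
\begin{equation}\label{stab}
\Big|\log\frac{q_m^*}{q}\Big|\le|\log\rho|,\qquad
\Big|\log\frac{w_m}{q\,\alpha_m(q)}\Big|\le|\log\rho| .
\end{equation}
\end{lemma}

\begin{proof}
The function $\alpha_m$ is continuous and decreases to zero, while $\beta_m$ is continuous, positive and non-decreasing. This gives a unique solution. Since $p$ need not be concave beyond $\Qb$, we must check that the first-order conditions describe global best replies. This is done in the Appendix. At the equilibrium, the Cauchy--Schwarz inequality gives
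\[
M\ge\E[Q_Jp_J]\ge q_m^*\alpha_m+\E[b_Jx_J^2]\ge q_m^*\alpha_m+\alpha_m^2/\beta_m=2w_m .
\]
If $\rho\ge1$, then $q\le q_m^*=\alpha_m(q_m^*)/\beta_m(q_m^*)\le\rho q$. Hence
\[
q\alpha_m(q)/\rho=q^2\beta_m(q)\le w_m\le\rho\, q\alpha_m(q).
\]
If $\rho\le1$, all these inequalities are reversed.
\end{proof}

\subsection{Small markets}

Let $h=\E[1/(J+1)]$ be the probabilistic harmonic number of Lekeas and Stamatopoulos (2011). Under linear demand, $1+\delta_{m+1}$ equals
\[
\Lambda_m=\frac{4(m+1)h^2}{(1+h)^2}.
\]
We show that for $m\le 9$ no concave demand falls much below this value. We compare demand with a tangent line, in the spirit of the surplus bounds of Anderson and Renault (2003). The new difficulty is that each number of outside coalitions has its own tangent.

\begin{proposition}\label{small}
For every concave demand and $3\le n\le10$ we have $\delta_n>0$, so the core is empty.
\end{proposition}

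\begin{proof}
Let $m=n-1$ and $q=q_m^*$, and write $\alpha,\beta$ for $\alpha_m(q),\beta_m(q)$. Choose units of price and quantity so that $b_1=1$ and $x_1=p_1=1/2$. The tangent at $Q_1$ is then $1+q-Q$, so $M\le(1+q)^2/4$.

Lemma \ref{mono}(i) gives $1/(2j)\le x_j\le1/(j+1)$. Since $q=\E^b[x_J]$, and both $b_j$ and $j/b_j$ are non-decreasing, (\ref{tilt}) gives $1/(2\E J)\le q\le h$. Table 1 shows that $\E J\le(m+1)/2$. Hence $1/(m+1)\le q\le h$. On this interval the derivative of $\log(1+q)$ with respect to $\log q$ is at least $1/(m+2)$, so $1+q\le(1+h)(q/h)^{1/(m+2)}$. Using $q=\alpha/\beta$, we obtain
\begin{equation}\label{low}
1+\delta_n\ge\frac{4(m+1)\beta q^2}{(1+q)^2}
\ge\Lambda_m\Big(\frac{\alpha}{h}\Big)^{\frac{2(m+1)}{m+2}}\beta^{-\frac{m}{m+2}} .
\end{equation}

For $1\le k<m$ define
\[
W_k=\frac1h\sum_{j>k}\frac{f_m(j)}{j+1},\qquad V_k=\frac{1}{\E J}\sum_{j>k}jf_m(j).
\]
By Lemma \ref{mono}(ii), $\log((j+1)p_j)\ge\sum_{k<j}k\theta_k/(k+1)$. The ratio $\alpha/h$ is the mean of $(J+1)p_J$ under the weights $g(j)=1/(j+1)$. So Jensen's inequality gives
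\[
\log\frac{\alpha}{h}\ge\sum_{k=1}^{m-1}\frac{k}{k+1}W_k\theta_k .
\]
Next, $\log b_j=\sum_{k<j}\theta_k$. The convexity of $t\log t$, followed by (\ref{tilt}), gives
\[
\log\beta\le\E^b[\log b_J]=\sum_{k=1}^{m-1}\theta_k\,\E^b[\mathbf 1_{J>k}]\le\sum_{k=1}^{m-1}V_k\theta_k .
\]
We insert both bounds in (\ref{low}) and use $0\le\theta_k\le1/k$. The result is $1+\delta_n\ge\Lambda_me^{-D_m}$, where
\[
D_m=\sum_{k=1}^{m-1}\max\{d_k,0\},\qquad
d_k=\frac{1}{m+2}\Big(\frac{mV_k}{k}-\frac{2(m+1)W_k}{k+1}\Big).
\]
The numbers $\Lambda_m$ and $D_m$ are rational and do not depend on demand. Table 1 in the Appendix shows that $\Lambda_m(1-D_m)>1$ for $2\le m\le9$.
\end{proof}

The range of $n$ cannot be extended. The core is non-empty at $n=2$ by Lemma \ref{eq}, and under linear demand it is non-empty at $n=11$ by the computation in Lekeas and Stamatopoulos (2011, Table 1).

\subsection{Large markets}

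Let $u=u_m$ solve $u\log u=m$. We write $\Ot(g)$ for a quantity bounded in absolute value by $Cg(\log u)^C$ for some constant $C$ and all large $u$. Thus $\Ot(u^{-k})$ and $\Ot(m^{-k})$ mean the same, and we use the notation for $n$ in the same way.

We need two known facts. First, $J-1$ is distributed as a sum of $m-1$ independent Bernoulli variables (Harper 1967). Second, for each fixed $i\ge0$ there are rational functions $X_i,Z_i$ such that, with $r=\log u$,
\begin{equation}\label{MW}
B_{m+i}=\frac{(m+i)!}{r^{m+i}}\,\frac{e^{u-1}}{\sqrt{2\pi(r^2+r)u}}
\Big(1+\frac{X_i(r)}{u}+\frac{Z_i(r)}{u^2}+O(u^{-3})\Big).
\end{equation}
This is the expansion of Moser and Wyman (1955) in the form due to Canfield and Harper; see Canfield (1995) and Czabarka et al.\ (2011, formula (13)).

Let $(Tg)(j)=jg(j)+g(j+1)$. The recurrence for Stirling numbers gives
\begin{equation}\label{rec}
B_{m+i}\,\E_{m+i}[g(J)]=B_m\,\E_m[(T^ig)(J)] .
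\end{equation}
In particular $\E J=B_{m+1}/B_m-1=u+\Ot(1)$. Call $j$ \emph{typical} for $m$ if $|j-u|\le u^{1/2}\log^2u$. By Harper's theorem and the inequality of Hoeffding (1963), for large $m$,
\begin{equation}\label{tail}
\Pr(J\text{ is not typical})\le2\exp(-\tfrac12\log^3u).
\end{equation}
This is smaller than every power of $1/m$.

\begin{lemma}\label{reg}
Uniformly over all concave demands, $q_m^*/\Qb$, $w_m/M$ and $\log(w_{m+1}/w_m)$ are $\Ot(m^{-1})$, and
\[
\log w_{m+3}-3\log w_{m+2}+3\log w_{m+1}-\log w_m=\Ot(m^{-2}).
\]
\end{lemma}

\begin{proof}
Take $\Qb=1$ and $q=q_m^*$. Since $jx_j\le1$, we have $q\le\E^b[1/J]\le\E[1/J]=O(1/u)$. By Lemma \ref{mono}(iii), $p_j\le p(Q_1(0))\le2M$, so $w_m\le2Mq$.

Keep $q$ fixed, and let $g(j)$ be $p_j$, $b_j$ or $1$. Lemma \ref{mono} gives $|\log g(j+1)-\log g(j)|\le1/j$. Hence $g$ varies by a factor $O(m)$ on $\{1,\dots,m+3\}$, and by (\ref{tail}) the values of $J$ that are not typical are negligible below. The same bound gives $(Tg)(j)=(j+1)g(j)(1+O(j^{-2}))$. Iterating,
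\[
(T^ig)(j)=(j+1)^ig(j)\big(1+O(j^{-2})\big),\qquad 0\le i\le3 .
\]
Put $Y=(J+1)/\E_m[J+1]-1$. Dividing (\ref{rec}) by the same identity for the constant function, we get
\begin{equation}\label{shift}
\E_{m+i}[g(J)]=\frac{\E_m[g(J)(1+Y)^i]}{\E_m[(1+Y)^i]}\big(1+\Ot(m^{-2})\big).
\end{equation}
We have $\E Y=0$. Also $\E Y^3=\Ot(m^{-2})$, because the third central moment of $J$ is at most $m$ in absolute value by Harper's theorem. For typical $J$, both $Y$ and $g(J)/\E g(J)-1$ are $\Ot(m^{-1/2})$. So the numbers $a_k=\E[g(J)Y^k]/\E g(J)$ satisfy $a_1,a_2=\Ot(m^{-1})$ and $a_3=\Ot(m^{-2})$. Therefore
\[
\log\frac{\E_m[g(J)(1+Y)^i]}{\E_m[g(J)]}=ia_1+\binom i2a_2+\Ot(m^{-2}),\qquad 0\le i\le 3.
\]
By (\ref{shift}), each of $\log(\alpha_{m+i}(q)/\alpha_m(q))$ and $\log(\beta_{m+i}(q)/\beta_m(q))$ is thus a polynomial of degree at most two in $i$, with coefficients $\Ot(m^{-1})$, plus an error $\Ot(m^{-2})$.

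Now (\ref{stab}) gives $q_{m+i}^*=q(1+\Ot(m^{-1}))=q+\Ot(m^{-2})$. By Lemma \ref{mono}(iii),
\[
\log w_{m+i}=2\log\alpha_{m+i}(q)-\log\beta_{m+i}(q)+\Ot(m^{-2}).
\]
Taking the first and the third difference in $i$ completes the proof.
\end{proof}

\begin{lemma}\label{single}
There is a number $n_1$ such that, for every concave demand and every $n\ge n_1$, the inequality $\delta_n\le0$ implies $w_{n-s}<sM/n$ for $2\le s<n$. So for $n\ge n_1$ the core is non-empty if and only if $\delta_n\le0$.
\end{lemma}

\begin{proof}
For $s>n/2$ use $w_{n-s}\le M/2$. For $\sqrt n\le s\le n/2$ use $w_{n-s}/M=\Ot(n^{-1})$. For $2\le s<\sqrt n$, Lemma \ref{reg} gives $w_{n-s}\le w_{n-1}\exp(\Ot(n^{-1/2}))<2M/n$.
\end{proof}

\subsection{Prescribing the market sizes with a non-empty core}

The construction has two stages. We first find a demand whose margin is $\Ot(n^{-3})$. We then show that different market sizes use different points of this demand curve, and we move these points independently of each other.

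It is convenient to parametrize demand by $t=Q/x(Q)$. A \emph{profile} is a smooth function $\ell$ on a half-line $[t_0,\infty)$, $t_0\ge1$, such that
\[
-\frac1{1+t}<\ell'(t)<0,\qquad \lim_{t\to\infty}\ell(t)=-\infty .
\]
Given a profile, define
\begin{equation}\label{prof}
Q_\ell(t)=\exp\int_t^\infty\frac{\ell'(s)}{s}\,ds,\qquad p(Q_\ell(t))=e^{\ell(t)},\qquad p(1)=0 .
\end{equation}
Then $t/(1+t)<Q_\ell<1$ and $0<Q_\ell'<t^{-2}$. At the point $Q_\ell(t)$ we have $b=te^{\ell}/Q_\ell$ and $x=Q_\ell/t$. The derivative of $\log b$ with respect to $t$ is $(1+(1+t)\ell')/t>0$. So (\ref{prof}) is the last part of a concave demand with $\Qb=1$. For $j\ge t_0$, equation (\ref{out}) becomes
\begin{equation}\label{tau}
\varphi_j(t):=Q_\ell(t)\Big(1-\frac jt\Big)=q,\qquad\text{that is,}\qquad t=\frac{j}{1-q/Q_\ell(t)} .
\end{equation}

To keep track of errors, let $\cS_k$ be the class of smooth functions $g(u,y)$, defined for large real $u$ and $|y|\le1/2$, such that each derivative $(u\partial_u)^i\partial_y^{i'}g$, $i,i'\ge0$, is $\Ot(u^{-k})$ uniformly in $y$. Functions of $u$ alone are included. The function $\log\log u$ and all rational functions of $\log u$ belong to $\cS_0$. We use the following rules, for $i,k\ge0$.

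\begin{itemize}
\item[(a)] $\cS_i\,\cS_k\subset\cS_{i+k}$.
\item[(b)] If $g(u)\in\cS_k$, then $\int_u^\infty g'(s)s^{-1}ds\in\cS_{k+1}$.
\item[(c)] Let $z,\tilde z\in\cS_0$ take values in a compact interval, with $\tilde z-z\in\cS_i$. If $\Phi$ is smooth on that interval, then $\Phi(z)\in\cS_0$ and $\Phi(\tilde z)-\Phi(z)\in\cS_i$. If $g(u)\in\cS_k$, then $g(ue^z)\in\cS_k$ and $g(ue^{\tilde z})-g(ue^z)\in\cS_{i+k}$.
\end{itemize}
Rules (a) and (b) follow by differentiation. Rule (c) follows from the chain rule, after writing each difference as $\tilde z-z$ times an average of the derivative.

For functions $\lambda,\kappa\in\cS_1$ of one variable, consider
\[
\ell(t)=-\log\log t+\lambda(t),\qquad q(u)=e^{\kappa(u)}/u,\qquad q_m=q(u_m).
\]
Since $\ell'(t)=-(1+o(1))/(t\log t)$, this $\ell$ is a profile on a suitable half-line. The number $q_m$ will serve as a trial quantity in (\ref{stab}). For large $m$ and typical $j$, let $\tau_{j,m}$ solve (\ref{tau}) with $q=q_m$. The second form of (\ref{tau}) shows that
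\begin{equation}\label{near}
\tau_{j,m}=j+1+o(1),
\end{equation}
uniformly over typical $j$. Let
\[
p_{j,m}=e^{\ell(\tau_{j,m})},\qquad b_{j,m}=\tau_{j,m}\,p_{j,m}/Q_\ell(\tau_{j,m}) .
\]

\begin{lemma}\label{crit}
The functions $\lambda,\kappa\in\cS_1$ can be chosen so that
\[
(m+1)\,q_m\sum_{j\text{ typical}}f_m(j)\,p_{j,m}\quad\text{and}\quad
(m+1)\,q_m^2\sum_{j\text{ typical}}f_m(j)\,b_{j,m}
\]
are both equal to $1+\Ot(m^{-3})$.
\end{lemma}

\begin{proof}
\emph{Step 1: moments.} By (\ref{MW}) and $m/r=u$, the ratio $B_{m+i}/(u^iB_m)$ is $1$ plus an element of $\cS_1$ plus $O(u^{-3})$. By (\ref{rec}), $B_{m+i}/B_m=\E[(T^i1)(J)]$, and $T^i1$ is a monic polynomial of degree $i$ that does not depend on $m$. By induction on $i$, the moment $\E[(J/u)^i]$ is also $1$ plus an element of $\cS_1$ plus $O(u^{-3})$. The binomial theorem now gives functions $\mu_i\in\cS_1$ with
\begin{equation}\label{mom}
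\E\big[(J/u-1)^i\big]=\mu_i(u)+O(u^{-3}),\qquad i=1,\dots,5 .
\end{equation}

\emph{Step 2: replacing the sums by smooth functions.} Take any $\lambda,\kappa\in\cS_1$ and define
\[
z(u,y)=\log(1+y)-\log\Big(1-\frac{q(u)}{Q_\ell(u(1+y))}\Big).
\]
By (b), $\log Q_\ell\in\cS_1$. By (a) and (c), $z-\log(1+y)\in\cS_1$. Let $j=u(1+y)$ be typical. From (\ref{near}) and $Q_\ell'<t^{-2}$ we get $q_m/Q_\ell(\tau_{j,m})=q_m/Q_\ell(j)+O(u^{-3})$. So (\ref{tau}) gives $\log\tau_{j,m}=\log u+z+O(u^{-3})$. Both $\ell$ and $\log Q_\ell$ have bounded derivatives with respect to $\log t$. Hence
\[
(m+1)q_mp_{j,m}=F(u,y)+O(u^{-3}),\qquad (m+1)q_m^2b_{j,m}=G(u,y)+O(u^{-3}),
\]
where
\begin{align}
\log F&=\log\Big(1+\frac1{u\log u}\Big)-\log\Big(1+\frac{z}{\log u}\Big)+\kappa(u)+\lambda(ue^z),\label{F}\\
\log G&=\log F+\kappa(u)+z-\log Q_\ell(ue^z).\label{G}
\end{align}
These two logarithms are bounded elements of $\cS_0$, and at $y=0$ they lie in $\cS_1$. So $F,G\in\cS_0$, and $F(u,0)-1$ and $G(u,0)-1$ lie in $\cS_1$. Define
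\[
\cE F(u)=F(u,0)+\sum_{i=1}^5\frac{\mu_i(u)}{i!}\,\partial_y^iF(u,0),
\]
and define $\cE G$ in the same way. For typical $j$ we have $y^6=\Ot(u^{-3})$. By Taylor's theorem, (\ref{tail}) and (\ref{mom}), the two expressions in the lemma equal $\cE F(u)+\Ot(u^{-3})$ and $\cE G(u)+\Ot(u^{-3})$.

\emph{Step 3: two corrections.} Put $e_1=\cE F-1$ and $e_2=\cE G-1$. For $\lambda=\kappa=0$, both lie in $\cS_1$. Suppose that for some choice of $\lambda,\kappa$ they lie in $\cS_k$, $k\ge1$. Add to $\lambda$ and $\kappa$ the functions
\[
\hat\lambda=e_2-2e_1,\qquad\hat\kappa=e_1-e_2 ,
\]
which belong to $\cS_k$. By (a)--(c), each of $q$, $\log Q_\ell$ and $z$ changes by an element of $\cS_{k+1}$. By (\ref{F}) and (\ref{G}), the changes in $\log F$ and $\log G$ are, modulo $\cS_{k+1}$,
\[
\hat\kappa(u)+\hat\lambda(u(1+y))\qquad\text{and}\qquad2\hat\kappa(u)+\hat\lambda(u(1+y)).
\]
So $F$ and $G$ change by elements of $\cS_k$, and the terms of $\cE F$ and $\cE G$ that contain some $\mu_i$ change by elements of $\cS_{k+1}$. Modulo $\cS_{k+1}$, the term $F(u,0)$ changes by $\hat\kappa+\hat\lambda=-e_1$, and $G(u,0)$ changes by $2\hat\kappa+\hat\lambda=-e_2$. The new errors therefore lie in $\cS_{k+1}$. After two such corrections they lie in $\cS_3$.
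\end{proof}

From now on $\lambda$ and $\kappa$ are those of Lemma \ref{crit}.

\begin{lemma}\label{sep}
If $m_0$ is large enough, the closed intervals with center $\tau_{j,m}$ and radius $1/(8m)$, for $m\ge m_0$ and $j$ typical for $m$, are pairwise disjoint.
\end{lemma}

\begin{proof}
Intervals with different $j$ are disjoint by (\ref{near}). Let $j$ be typical for both $m$ and $m'>m$. We have $q'(u)=-(1+o(1))u^{-2}$ and $du/dm=1/(1+\log u)$. Hence
\[
q_m-q_{m'}\ge q_m-q_{m+1}=\frac{1+o(1)}{jm}.
\]
For $t\ge j$,
\begin{equation}\label{phi}
\varphi_j'(t)=Q_\ell'(t)\Big(1-\frac jt\Big)+\frac{jQ_\ell(t)}{t^2}\le\frac2j .
\end{equation}
So $\tau_{j,m}-\tau_{j,m'}\ge1/(3m)$ for large $m$, which exceeds the sum of the two radii.
\end{proof}

These lemmas lead to our main result.

\begin{proposition}\label{main}
Fix $a>c\ge0$, $\varepsilon>0$ and $2<\omega<3$. There is a number $n_0$ such that for every set $A$ of positive integers there is a concave demand $P$ with the following properties.

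\noindent(i) $P$ is infinitely differentiable on $[0,\Qb)$, equals $a-Q$ for $Q\le a-c-\varepsilon$, and is everywhere within $\varepsilon$ of $\max\{a-Q,0\}$.

\noindent(ii) For $n\ge n_0$, the core of the game with $n$ firms is non-empty if and only if $n\in A$.

\noindent(iii) For $n\ge n_0$, $|\delta_n|\ge n^{-\omega}$.
\end{proposition}

\begin{proof}
Put $\sigma_n=-2$ for $n\in A$ and $\sigma_n=2$ otherwise. All the constants below are independent of $A$.

\emph{Step 1: the profile.} Let $\chi$ be a smooth function with values in $[0,1]$, supported in $[-1,1]$, with $\chi(0)=1$. Define
\[
\psi(t)=\sum_{m\ge m_0}\ \sum_{j\text{ typical for }m}\frac{\sigma_{m+1}}{(m+1)^{\omega}}\,\chi\big(8m(t-\tau_{j,m})\big),
\qquad\tilde\ell=\ell+\psi .
\]
The sum is locally finite, and its terms have disjoint supports by Lemma \ref{sep}. On the support of a term we have $t\le m$. So $\psi$ is smooth, $\psi=O(t^{-\omega})$ and $\psi'=O(t^{1-\omega})$. Since $\omega>2$, we still have $\tilde\ell'(t)=-(1+o(1))/(t\log t)$. Hence $\tilde\ell$ is a profile on a half-line that does not depend on $A$. Integration by parts gives
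\begin{equation}\label{QQ}
\log Q_{\tilde\ell}(t)-\log Q_\ell(t)=-\frac{\psi(t)}t+\int_t^\infty\frac{\psi(s)}{s^2}\,ds=O(t^{-3}).
\end{equation}

\emph{Step 2: joining it to the linear demand.} We may assume $\varepsilon<(a-c)/2$. Choose units in which the quantity $a-c-\varepsilon/2$ and the profit $(a-c)^2/4$ both equal 1. The line $a-c-Q$ becomes $L(Q)=K(1+\xi-Q)$, with $0<\xi<1/3$ and $K=4/(1+\xi)^2$. The quantity $a-c-\varepsilon$ becomes $1-\xi$.

Let $R$ be the function that (\ref{prof}) associates with $\tilde\ell$. Its slope $-te^{\tilde\ell}/Q_{\tilde\ell}$ tends to $-\infty$, so it is at most $-3K$ for all $t$ above some $t_1$. Keep $R$ unchanged for $t\ge t_1+1$. Continue it to the left by multiplying $R''$ by a smooth cutoff with values in $[0,1]$ that vanishes for $t\le t_1$. Now $R$ is smooth and concave on $[0,1)$, with $R'\le-3K$ and $R(1)=0$. It follows that $R-L\ge K\xi$ on $[0,1-\xi]$. On the other hand, there is a $t_2>t_1+1$ such that $L-R\ge K\xi/2$ at $Q_{\tilde\ell}(t)$ for all $t\ge t_2$.

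Let $\zeta$ be a smooth convex function with $\zeta(z)=|z|$ for $|z|\ge K\xi/2$. Then $|\zeta'|\le1$ and $\zeta(z)\ge|z|$. On $[0,1]$ put
\[
p=\tfrac12\big(L+R-\zeta(L-R)\big).
\]
The derivative $p'$ is a convex combination of $L'$ and $R'$, and
\[
p''=\tfrac12(1+\zeta')R''-\tfrac12\zeta''\,(L'-R')^2\le0 .
\]
Moreover $p\le L$, $p=L$ on $[0,1-\xi]$, and $p=R$ for $t\ge t_2$. The monopoly output $(1+\xi)/2$ of $L$ is below $1-\xi$, so $\Qb=1$ and $M=1$. In the original units, set $P=c+p$ up to $\Qb$ and $P=\max\{c+\Qb-Q,0\}$ beyond it. This is a concave demand that satisfies (i).

\emph{Step 3: the margin.} Let $n=m+1$ be large, and evaluate $\alpha_m$ and $\beta_m$ at the trial quantity $q_m$. For typical $j$, let $\tilde\tau$ solve (\ref{tau}) for the profile $\tilde\ell$ and $q=q_m$. As in (\ref{near}), $\tilde\tau\in[j,j+2]$. Since $j>t_2$, we have $Q_j(q_m)=Q_{\tilde\ell}(\tilde\tau)$. With $\varphi_j$ still defined by $\ell$, (\ref{QQ}) gives
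\[
\varphi_j(\tilde\tau)=q_m\,\frac{Q_\ell(\tilde\tau)}{Q_{\tilde\ell}(\tilde\tau)}=\varphi_j(\tau_{j,m})+O(u^{-4}).
\]
The formula in (\ref{phi}) shows that $\varphi_j'\ge1/(2j)$ on $[j,j+2]$. Hence $\tilde\tau=\tau_{j,m}+O(u^{-3})$. Since $|\tilde\ell'|\le1$ and $\psi(\tau_{j,m})=\sigma_nn^{-\omega}$,
\[
\tilde\ell(\tilde\tau)=\ell(\tau_{j,m})+\sigma_nn^{-\omega}+O(u^{-3}).
\]
Together with (\ref{QQ}), this shows that $p_j(q_m)/p_{j,m}$ and $b_j(q_m)/b_{j,m}$ both equal $1+\sigma_nn^{-\omega}+O(u^{-3})$ for every typical $j$.

For the other $j$ we have $p_j\le p(0)\le4$ and $b_j=jp_j/(Q_j-q_m)\le16m$, by Lemma \ref{mono}(iii). Their contribution is negligible by (\ref{tail}). So Lemma \ref{crit} shows that $nq_m\alpha_m(q_m)$ and $nq_m^2\beta_m(q_m)$ both equal $1+\sigma_nn^{-\omega}+\Ot(n^{-3})$. Their ratio $\rho$ is $1+\Ot(n^{-3})$, and (\ref{stab}) yields
\[
\delta_n=\sigma_nn^{-\omega}+\Ot(n^{-3}).
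\]
Since $\omega<3$, there is an $n_0\ge n_1$, independent of $A$, from which on the error is at most $n^{-\omega}$. This proves (iii), and (ii) follows from Lemma \ref{single}.
\end{proof}

The mechanism is as follows. Markets with $n$ and $n+1$ firms produce almost the same distribution of the number of rival coalitions. But the deviating firm chooses its output without knowing this number, and it chooses slightly different outputs in the two markets. So the same number of rivals leads to slightly different points of the demand curve. Lemma \ref{sep} says that these points are far enough apart to be moved separately without destroying concavity.

The modification leaves small markets untouched. Under linear demand the equilibrium has $p_j=(a-c)/((j+1)(1+h))$, which exceeds $\varepsilon$ when $n\le(a-c)/(2\varepsilon)$. For these $n$, our game is the linear game. For instance, a small $\varepsilon$ and $A=\emptyset$ give a market whose core is non-empty with 11 firms and empty for all large $n$.

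The examples have small margins, and their demand is vertical at $\Qb$. The next two statements show that neither feature can be removed from Proposition \ref{main}.

\begin{proposition}\label{sharp}
There is a constant $C$ such that the following holds for every concave demand and every $n\ge C$. If the core is alternately empty and non-empty, in either order, at $n,n+1,n+2,n+3$, then $|\delta_{n+i}|\le C(\log n)^C/n^2$ for $i=0,1,2,3$.
\end{proposition}

\begin{proof}
Let $y_i=\log(1+\delta_{n+i})=\log(n+i)+\log w_{n+i-1}-\log M$. By Lemma \ref{single}, these four numbers are alternately positive and non-positive. Hence
\[
|y_0|+3|y_1|+3|y_2|+|y_3|=|y_3-3y_2+3y_1-y_0| .
\]
The right side is $\Ot(n^{-2})$ by Lemma \ref{reg}.
\end{proof}

Taking for $A$ the even numbers, we see that Proposition \ref{main} is false for every $\omega<2$.

\begin{remark}\label{slope}
If a concave demand has bounded slope on $[0,\Qb)$, its core is non-empty for all large $n$. However, for every set $A$ and every $\bar n\ge n_0$, some concave demand with bounded slope satisfies Proposition \ref{main}(ii) for $n_0\le n\le\bar n$.
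\end{remark}

\begin{proof}
If $b$ is bounded, then $w_m=(q_m^*)^2\beta_m=\Ot(m^{-2})$ by Lemma \ref{reg}. So $\delta_n\to-1$, and Lemma \ref{single} applies. For the second claim take the demand of Proposition \ref{main}. The games with at most $\bar n$ firms involve finitely many equilibrium outputs, all below some $Q'<\Qb$. Replace $p$ beyond $Q'$ by its tangent at $Q'$, until the price reaches zero. The first-order conditions are unchanged, and so are these games.
\end{proof}

\subsection{Relation with the $\gamma$ core and with logit beliefs}

Nothing of this kind happens to the $\gamma$ core, which is known to be non-empty (Chander 2010). In our setting the reason is short. A coalition that faces $n-s$ singletons is one of $n-s+1$ identical competitors. It therefore earns at most $M/(n-s+1)\le sM/n$. So the equal split is in the $\gamma$ core for every $n$ in all our examples.

Logit beliefs, in contrast, inherit the irregularity. Lekeas and Stamatopoulos (2014) replace $f_m(j)$ by probabilities proportional to $e^{\Pi_j}{m\brace j}$, where $\Pi_j\in[0,M]$ is the total profit of $j$ outside coalitions. They then obtain the worth from the first-order conditions (\ref{out}) and (\ref{foc}).

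\begin{corollary}
Let $c=0$ and let $n_0$ be as in Proposition \ref{main}. For every set $A$ and every $\bar n\ge n_0$ there is a concave demand, infinitely differentiable on $[0,\Qb)$, such that for $n_0\le n\le\bar n$ the core under logit beliefs is non-empty if and only if $n\in A$.
\end{corollary}

\begin{proof}
Multiply the demand of Proposition \ref{main} by a factor $\eta>0$. For given beliefs, this changes neither the quantities nor the ratios $w_m/M$. As $\eta\to0$, every $\Pi_j$ tends to zero, so the logit probabilities tend to $f_m(j)$. The proof of (\ref{stab}) is valid for any beliefs. Using it with the trial quantity $q_m^*$ shows that the logit ratios $w_m/M$ tend to the uniform ones. For $n_0\le n\le\bar n$, the status of the core is decided by finitely many inequalities, which are strict by Proposition \ref{main}(iii) and Lemma \ref{single}. They persist for small $\eta$.
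\end{proof}

These demands satisfy assumptions A1--A3 of Lekeas and Stamatopoulos (2014). So under those assumptions a non-empty core with $n$ firms does not imply a non-empty core with $n+1$ firms.

\section{Conclusions}

We have examined how far the eleven-firm threshold extends from linear to concave demand, for identical firms with constant marginal cost and uniform beliefs. Its negative half extends in full: a cartel of 3 to 10 firms is never stable. Its positive half has no counterpart, since from some size on the stable cartels can form any prescribed set of sizes. A bound on the slope of demand restores stability in all sufficiently large markets, but it does not restore monotonicity in the number of firms.

Our proof gives no useful numerical value for $n_0$, and we do not know which patterns can occur just above 11 firms. It would also be interesting to find conditions on demand under which the entry of one more firm never empties the core.

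\section*{References}

\begin{enumerate}
\item Anderson, S. P. and R. Renault (2003). Efficiency and surplus bounds in Cournot competition, Journal of Economic Theory, 113, 253--264.

\item Aumann, R. (1959). Acceptable points in general cooperative $n$-person games, in Contributions to the Theory of Games IV, Annals of Mathematics Studies 40, Princeton University Press.

\item Canfield, E. R. (1995). Engel's inequality for Bell numbers, Journal of Combinatorial Theory A, 72, 184--187.

\item Chander, P. (2010). Cores of games with positive externalities, CORE Discussion Paper 2010/4.

\item Chander, P. and H. Tulkens (1997). The core of an economy with multilateral environmental externalities, International Journal of Game Theory, 26, 379--401.

\item Czabarka, \'E., P. L. Erd\H{o}s, V. Johnson, A. Kupczok and L. A. Sz\'ekely (2011). Asymptotically normal distribution of some tree families relevant for phylogenetics, and of partitions without singletons, arXiv:1108.6015.

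\item Harper, L. H. (1967). Stirling behavior is asymptotically normal, Annals of Mathematical Statistics, 38, 410--414.

\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association, 58, 13--30.

\item Lekeas, P. and G. Stamatopoulos (2011). Cooperative oligopoly games: a probabilistic approach, arXiv:1107.3197.

\item Lekeas, P. and G. Stamatopoulos (2014). Cooperative oligopoly games with boundedly rational firms, Annals of Operations Research, 223, 255--272; arXiv:1202.3885.

\item Lekeas, P. and G. Stamatopoulos (2026). Partition function form games with probabilistic beliefs, arXiv:2605.01521.

\item Moser, L. and M. Wyman (1955). An asymptotic formula for the Bell numbers, Transactions of the Royal Society of Canada III, 49, 49--53.

\item Rajan, R. (1989). Endogenous coalition formation in cooperative oligopolies, International Economic Review, 30, 863--876.

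\item Ray, D. and R. Vohra (1997). Equilibrium binding agreements, Journal of Economic Theory, 73, 30--78.

\item Stamatopoulos, G. (2018). Cooperative games with externalities and probabilistic coalitional beliefs, MPRA Paper 92862.

\item Zhao, J. (1999). A $\beta$-core existence result and its application to oligopoly markets, Games and Economic Behavior, 27, 153--168.
\end{enumerate}

\section*{Appendix}

\noindent\textbf{The first-order conditions give an equilibrium.} Let $q=q_m^*$. Concavity on $[0,\Qb]$ and $p\le0$ beyond $\Qb$ give $p(Q_j+\Delta)\le b_j(x_j-\Delta)^+$, where $z^+=\max\{z,0\}$. An outside coalition that changes its output by $\Delta$ therefore earns at most $b_j(x_j+\Delta)(x_j-\Delta)^+\le b_jx_j^2$, which is its current profit. For $S$ it suffices to prove that
\begin{equation}\label{glob}
(q+\Delta)\,\E^b[(x_J-\Delta)^+]\le q^2\qquad\text{for all }\Delta\ge-q .
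\end{equation}
Recall that $q=\E^b[x_J]$. For $\Delta\le0$ the left side is $q^2-\Delta^2$. For $0<\Delta\le q$ we use $(x-\Delta)^+\le x-\Delta+\Delta^2/(4x)$, which bounds the left side by $q^2-\Delta^2+\frac12\Delta^2q\,\E^b[1/x_J]$. For $\Delta>q$ we use $(x-\Delta)^+\le x^2/(4\Delta)$, which bounds it by
\[
\tfrac12\E^b[x_J^2]=\tfrac12q^2\,\E^p[x_J]\,\E^p[1/x_J].
\]
So (\ref{glob}) holds if $\E^g[x_J]\,\E^g[1/x_J]\le2$ for $g=b$ and for $g=p$.

By Lemma \ref{mono}(i), $1\le x_i/x_j\le j/i$ for $i<j$, and so $x_i/x_j+x_j/x_i\le i/j+j/i$. Averaging over two independent draws gives $\E^g[x_J]\,\E^g[1/x_J]\le\E^g[J]\,\E^g[1/J]$.

Put $\nu=\E J-1$. Harper's theorem gives $\operatorname{Var}J\le\nu$ and $\E[(1-t)^{J-1}]\le e^{-\nu t}$ for $0\le t\le1$. By Lemma \ref{mono}(i) and (\ref{tilt}),
\[
\E^b[J]\,\E^b[1/J]\le\frac{\E[J^2]}{\E J}\,\E[1/J]\le(2+\nu)\int_0^1e^{-\nu t}dt\le2 .
\]
The last inequality is equivalent to $\tanh(\nu/2)\le\nu/2$. Next, $p_j$ is non-increasing and $(j+1)p_j$ is non-decreasing. Using (\ref{tilt}) and $\E[1/(J+1)]\ge1/(2+\nu)$,
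\[
\E^p[J]\,\E^p[1/J]\le\E J\;\frac{\E[1/(J(J+1))]}{\E[1/(J+1)]}\le(1+\nu)(2+\nu)\int_0^1te^{-\nu t}dt .
\]
The integral equals $e^{-\nu}\sum_{k\ge0}\nu^k/(k+2)!$. Comparing power series,
\[
2e^\nu-(1+\nu)(2+\nu)\sum_{k\ge0}\frac{\nu^k}{(k+2)!}\ge1+\frac\nu6-\frac{\nu^2}{12}+\frac{\nu^3}{40}>0,
\]
because all the omitted coefficients are positive. So the second product is also at most 2, and (\ref{glob}) follows.\hfill\rule{6pt}{6pt}

\begin{table}[h]
\begin{center}
\small
\begin{tabular}{|c|l|c|c|c|c|}
\hline
$m$ & ${m\brace j}$, $j=1,\dots,m$ & $\E J\le$ & $\Lambda_m>$ & $k$ with $d_k>0$ & $D_m<$\\[2pt]
\hline
2 & 1, 1 & 1.50 & 1.038 & 1 & 0.034\\
3 & 1, 3, 1 & 2.00 & 1.075 & 2 & 0.014\\
4 & 1, 7, 6, 1 & 2.47 & 1.077 & 3 & 0.006\\
5 & 1, 15, 25, 10, 1 & 2.91 & 1.069 & 3, 4 & 0.007\\
6 & 1, 31, 90, 65, 15, 1 & 3.33 & 1.057 & 4, 5 & 0.005\\
7 & 1, 63, 301, 350, 140, 21, 1 & 3.73 & 1.042 & 4, 5, 6 & 0.003\\
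8 & 1, 127, 966, 1701, 1050, 266, 28, 1 & 4.11 & 1.026 & 5, 6, 7 & 0.003\\
9 & 1, 255, 3025, 7770, 6951, 2646, 462, 36, 1 & 4.49 & 1.009 & 5, 6, 7, 8 & 0.002\\
\hline
\end{tabular}
\caption{the constants in the proof of Proposition \ref{small}, for $n=m+1$ firms.}
\end{center}
\end{table}

\end{document}
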